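\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\Ret}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Complexity of the Riemannian Smoothing Stochastic Gradient Method under Monotone, Cyclic and Random Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Riemannian smoothing stochastic gradient method of Peng, Wu, Hu and Deng for minimizing $f(x)+h(\A x)$ on a compact submanifold. Here $f$ is smooth and is accessed through unbiased gradient estimates of bounded variance, $h$ is Lipschitz and weakly convex, and $\A$ is surjective. The method is known to return a generalized $\eps$-stationary point in $O(\eps^{-5})$ iterations. We determine, up to constant factors, how far this dimension-free bound can be improved by choosing the stepsizes, the smoothing parameters and the output index. For deterministic schedules fixed in advance, the complexity is $\Theta(\eps^{-5})$ if the stepsizes are monotone, and it stays so unless they change direction $\Omega(\eps^{-2})$ times. Without monotonicity it is $\Theta(\eps^{-4}\log^2(1/\eps))$, attained by a cyclic schedule. For random schedules it is $\Theta(\eps^{-4})$, attained by nonincreasing stepsizes with one random parameter. The lower bounds for fixed schedules hold on a high-dimensional unit sphere, with convex $h$, $\A=I$ and bounded additive noise. They concern this iteration, not all algorithms.
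\end{abstract}

\section{Introduction}

This paper is concerned with the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\M}\ \varphi(x):=f(x)+h(\A x).
\end{equation}
The set $\M\subset\R^n$ is a compact embedded submanifold, $f$ is smooth, $h$ is Lipschitz and weakly convex, and $\A$ is linear. The proximal operator of $h$ is available, but $\nabla f$ is known only through a random estimate $\tilde\nabla f(x,\xi)$. Sparse principal component analysis with streaming data is a typical example.

Peng, Wu, Hu and Deng \cite{PWHD} replace $h$ by its Moreau envelope $h_\mu$ and iterate
\begin{equation}\label{eq:iter}
x^{k+1}=\Ret_{x^k}\Bigl(-\gamma_kP_{x^k}\bigl(\tilde\nabla f(x^k,\xi_k)+\A^*\nabla h_{\mu_k}(\A x^k)\bigr)\Bigr),
\end{equation}
where $\Ret$ is a retraction and $P_x$ is the projection onto the tangent space. Each step uses one sample and one proximal evaluation. With $\gamma_k\asymp k^{-3/5}$ and $\mu_k\asymp k^{-1/5}$, they obtain a generalized $\eps$-stationary point in $O(\eps^{-5})$ iterations.

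This is a factor $1/\eps$ more than the stochastic gradient method needs on smooth problems. The factor is the Lipschitz constant of $\nabla h_\mu$ at $\mu\asymp\eps$. We ask whether it is due to the analysis, to the schedule $(\gamma_k,\mu_k)$, or to the iteration \eqref{eq:iter} itself. We show that it is due to the schedule. No better analysis can remove it, the best fixed schedule replaces it by exactly $\log^2(1/\eps)$, and a random schedule removes it altogether.

\subsection{Related works}

\subsubsection{Stochastic methods for nonsmooth problems on manifolds}
Variable smoothing for weakly convex problems is due to B\"ohm and Wright \cite{BW}. Manifold versions appear in \cite{BR,PWHD}. Later stochastic methods for \eqref{eq:prob} reach $\tilde O(\eps^{-3.5})$ \cite{DHWW} and $O(\eps^{-3})$ \cite{DPW}. They use recursive momentum, and they require smoothness of the sampled gradients in addition to bounded variance. The stochastic proximal gradient methods of \cite{WMX} solve a subproblem on the tangent space in each step.

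Stochastic subgradient methods need $O(\eps^{-4})$ steps to come within $O(\eps)$ of an $\eps$-stationary point \cite{DD,LCD}. That guarantee does not produce the stationary point, whereas the guarantee of \cite{PWHD} concerns a point that the method computes. For iteration \eqref{eq:iter} and the latter guarantee, we know of no earlier improvement on $O(\eps^{-5})$ and no lower bound above $\eps^{-4}$.

\subsubsection{Lower bounds for stochastic gradient methods}
Arjevani et al.\ \cite{ACD}, building on \cite{CDHS}, prove that smooth nonconvex problems require $\Omega(\eps^{-4})$ stochastic gradients. The term $\eps^{-4}$ in our Theorem~\ref{thm:adaptive} is their bound, transferred to the sphere. Drori and Shamir \cite{DS} prove a lower bound of the same order for the stochastic gradient method by placing the noise of each step in a new coordinate. We use this device as well.

\subsubsection{Stepsize schedules}
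Stepsizes that decay geometrically in stages improve the function value at the last iterate of convex problems \cite{GKKN,JNN}, and warm restarts are common in practice \cite{LH}. For making gradients small in stochastic convex optimization, recursive regularization \cite{AZ,FSS} works through a geometric sequence of scales. It modifies the objective and loses three logarithmic factors. Our upper bound is related to both ideas. Its proof adapts a classical regularization estimate for convex gradient flows \cite[Theorem 4.3.2]{AGS} and a standard comparison of discrete and continuous trajectories; see \cite{PS}. For noiseless gradient descent on convex functions, the analogous question of what stepsizes alone can achieve is studied in \cite{AP,YL}.

\subsection{Main contributions}
Generalized stationarity involves a residual and a distance to the manifold. We give them separate tolerances $\eps$ and $\delta\le\eps$ (Definition~\ref{def:stat}), so that $\delta=\eps$ is the notion of \cite{PWHD}.

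A \emph{schedule} is a sequence of positive pairs $(\gamma_k,\mu_k)$. It is \emph{prescribed} if it is deterministic and depends only on $\eps$, $\delta$ and the constants of Assumption~\ref{ass} below. The following table gives the number of iterations that the best schedule of each kind needs in order to succeed with probability $0.9$ on all instances, in all dimensions. It holds for $0<\delta\le\eps\le10^{-5}$. The upper bounds hold for any values of the constants, and the lower bounds are proved with all constants equal to one.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Schedule & $\delta\le\eps$ & $\delta=\eps$\\\hline
prescribed, monotone stepsizes & $\Theta(\eps^{-4}\delta^{-1})$ & $\Theta(\eps^{-5})$\\
prescribed & $\Theta(\eps^{-4}\log^2(1/\delta))$ & $\Theta(\eps^{-4}\log^2(1/\eps))$\\
random or adaptive & $\Theta(\eps^{-4}+\eps^{-2}\log^2(1/\delta))$ & $\Theta(\eps^{-4})$
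\end{tabular}
\end{center}

The upper bounds are Theorem~\ref{thm:upper}. The first of them is essentially that of \cite{PWHD}. The other two improve it without additional smoothness assumptions, momentum or minibatches, and they reduce the dependence on $1/\delta$ from linear to polylogarithmic.

The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:adaptive}. They allow arbitrary smoothing parameters and arbitrarily long steps, and they apply even to the best iterate in hindsight. The first row remains valid for stepsizes with up to $c\eps^{-2}$ monotone pieces. Our cyclic schedule has $O(\eps^{-2})$ pieces, so this threshold is sharp as well.

\subsection{Notation}
Norms and inner products are Euclidean, and $\|\A\|$ is the operator norm. We write $\sigma_{\min}$ for the smallest singular value of $\A$ and $\A^\dagger=\A^*(\A\A^*)^{-1}$. The symbol $\E_k$ denotes expectation conditional on the history before $\xi_k$ is drawn. The letter $C$ denotes a constant that depends only on the constants of Assumption~\ref{ass}; it may change from line to line.

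\section{Preliminaries}

\subsection{Standing assumptions}
\begin{assumption}\label{ass}
The following conditions hold with positive constants.
\begin{itemize}
\item[\textbf{A:}] $\M$ is a compact smooth submanifold of $\R^n$. For all $x,y\in\M$ and $v\in T_x\M$,
\begin{gather}
\|\Ret_x(v)-x\|\le\alpha\|v\|,\qquad \|\Ret_x(v)-x-v\|\le\beta\|v\|^2,\label{eq:retr}\\
\|P_x-P_y\|\le\kappa\|x-y\|,\qquad \|(I-P_x)(y-x)\|\le\tfrac\kappa2\|y-x\|^2.\label{eq:curv}
\end{gather}
\item[\textbf{B:}] $\nabla f$ is $\ell_{\nabla f}$-Lipschitz on $\R^n$, and $\|\nabla f\|\le\ell_f$ on $\M$. The function $h$ is $\ell_h$-Lipschitz and $h+\frac\rho2\|\cdot\|^2$ is convex. The map $\A$ is surjective, and $\varphi(x^1)-\min_\M\varphi\le\Delta$.
\item[\textbf{C:}] The samples $\xi_k$ are independent and identically distributed. For all $x\in\M$,
\[
\E\,\tilde\nabla f(x,\xi)=\nabla f(x),\qquad \E\|\tilde\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2.
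\]
\end{itemize}
We count $\|\A\|$ and $\sigma_{\min}$ among the constants.
\end{assumption}

This is the setting of the stochastic results in \cite{PWHD}, except that the estimate need not be the gradient of a sampled function. The constants $\kappa$, $\ell_f$ and $\Delta$ are finite by compactness. We name them so that no bound has a hidden dependence on the dimension.

\subsection{Moreau envelope}
Let $0<\mu\le\min\{1,1/(2\rho)\}$. The Moreau envelope is $h_\mu(y)=\min_z\{h(z)+\|z-y\|^2/(2\mu)\}$, and the minimizer is $\prox_{\mu h}(y)$. By \cite[Section 3]{BW}, $\nabla h_\mu$ exists, is $\mu^{-1}$-Lipschitz, and satisfies
\begin{equation}\label{eq:moreau}
\nabla h_\mu(y)=\frac{y-\prox_{\mu h}(y)}{\mu}\in\partial h(\prox_{\mu h}(y)),\qquad\|\nabla h_\mu(y)\|\le\ell_h.
\end{equation}
Put $F=f+h_\mu\circ\A$ and $g(x)=P_x\nabla F(x)$, and define
\[
G=\ell_f+\|\A\|\ell_h,\qquad \omega=\ell_{\nabla f}+2\rho\|\A\|^2+\kappa G,\qquad L=\ell_{\nabla f}+\|\A\|^2/\mu+\kappa G.
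\]
Note that $L\le C/\mu$, while $G$ and $\omega$ do not depend on $\mu$.

\begin{lemma}\label{lem:F}
We have $F(x^1)-\min_\M F\le C$. For $x,y\in\M$ we have $\|\nabla F(x)\|\le G$, $\|g(x)-g(y)\|\le L\|x-y\|$, and
\begin{gather}
F(y)\ge F(x)+\ip{g(x)}{y-x}-\tfrac\omega2\|y-x\|^2,\label{eq:weak}\\
\ip{g(x)-g(y)}{x-y}\ge-\omega\|x-y\|^2.\label{eq:mono}
\end{gather}
\end{lemma}
\begin{proof}
The first claim follows from $h-\mu\ell_h^2/2\le h_\mu\le h$, and the next two from \eqref{eq:moreau} and \eqref{eq:curv}. The quadratic form $\|z-y\|^2/(2\mu)+\rho\|y\|^2-\frac\rho2\|z\|^2$ is positive semidefinite in $(y,z)$. Adding the convex function $h(z)+\frac\rho2\|z\|^2$ and minimizing over $z$ shows that $h_\mu+\rho\|\cdot\|^2$ is convex. Hence $F$ is $(\ell_{\nabla f}+2\rho\|\A\|^2)$-weakly convex. By \eqref{eq:curv}, replacing $\nabla F(x)$ by $g(x)$ in the weak convexity inequality costs at most $\frac{\kappa G}2\|y-x\|^2$. This proves \eqref{eq:weak}. Exchanging $x$ and $y$ and adding gives \eqref{eq:mono}.
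\end{proof}

\section{Stationary points}

\begin{definition}\label{def:stat}
A point $z\in\R^n$ is \emph{generalized $(\delta,\eps)$-stationary} if there is $x'\in\M$ with
\[
\|x'-z\|\le\delta,\qquad \dist\bigl(0,P_{x'}(\nabla f(z)+\A^*\partial h(\A z))\bigr)\le\eps.
\]
\end{definition}

As in \cite{PWHD}, the method turns an iterate $x$ into the output
\begin{equation}\label{eq:hat}
\hat x=x-\A^\dagger\bigl(\A x-\prox_{\mu h}(\A x)\bigr),
\end{equation}
where $\mu$ is the current smoothing parameter. If $\A=I$, then $\hat x=\prox_{\mu h}(x)$. The next lemma is the two-tolerance form of \cite[Lemma 2]{PWHD}.

\begin{lemma}\label{lem:cert}
Let $0<\delta\le\eps\le1$ and
\begin{equation}\label{eq:mu}
\mu=\delta\min\Bigl\{1,\ \frac1{2\rho},\ \frac{\sigma_{\min}}{\ell_h(1+2\ell_{\nabla f})}\Bigr\}.
\end{equation}
If $x\in\M$ and $\|g(x)\|\le\eps/2$, then $\hat x$ is generalized $(\delta,\eps)$-stationary.
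\end{lemma}
\begin{proof}
By \eqref{eq:moreau}, $\|\hat x-x\|\le\mu\ell_h/\sigma_{\min}\le\delta/(1+2\ell_{\nabla f})$ and $\nabla h_\mu(\A x)\in\partial h(\A\hat x)$. With $x'=x$, the residual is at most $\|g(x)\|+\ell_{\nabla f}\|\hat x-x\|\le\eps$.
\end{proof}

\section{Riemannian smoothing stochastic gradient method with cooling}

In this section Assumption~\ref{ass} holds and $\mu_k=\mu$ is given by \eqref{eq:mu}. A \emph{stage} $(\tau,N)$ consists of $N$ iterations of \eqref{eq:iter} with stepsize $\tau/N$. Fix an integer $Q\ge1$ and let $m=\lceil\log_2(2/\mu)\rceil$. A \emph{warm stage} is the stage $(1,Q)$. A \emph{cooling} is the sequence of stages
\[
(2^{-1},mQ),\ (2^{-2},mQ),\ \dots,\ (2^{-m},mQ),
\]
and takes $m^2Q$ iterations.

\begin{algo}\label{alg}
Run \eqref{eq:iter} with one of the following options, drawing $R$ independently of the samples. Return the point $\hat x^{\rm out}$ given by \eqref{eq:hat}.
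\begin{itemize}
\item[I.] \emph{Constant.} Take $K=\lceil Q^2/\mu\rceil$ steps of size $\mu/Q$. Let $x^{\rm out}=x^R$, with $R$ uniform on $\{1,\dots,K\}$.
\item[II.] \emph{Cyclic.} Run $Q$ cycles, each made of a warm stage followed by a cooling. Let $x^{\rm out}$ be the end point of cycle $R$, with $R$ uniform on $\{1,\dots,Q\}$.
\item[III.] \emph{Random.} Draw $R$ uniformly from $\{1,\dots,Q\}$. Run $R$ warm stages and then one cooling. Let $x^{\rm out}$ be the last iterate.
\end{itemize}
\end{algo}

The schedules of Options I and II are prescribed. The stepsizes of Options I and III are nonincreasing.

\subsection{Comparison with the gradient flow}
The tangent field $g$ is Lipschitz on the compact manifold $\M$, so the equation $\dot x=-g(x)$ has a flow $\Phi_t$ on $\M$. The next two lemmas have constants that are independent of $\mu$.

\begin{lemma}\label{lem:flow}
For $x,y\in\M$ and $0<\tau\le1$,
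\begin{align}
F(\Phi_\tau x)+\tfrac\tau2e^{-\omega}\|g(\Phi_\tau x)\|^2&\le F(y)+e^{\omega}\|x-y\|^2/\tau,\label{eq:flow1}\\
\|g(\Phi_\tau x)\|^2&\le e^{8\omega\tau}\bigl(\|g(y)\|^2+\|x-y\|^2/\tau^2\bigr).\label{eq:flow2}
\end{align}
\end{lemma}
\begin{proof}
Write $x_t=\Phi_tx$ and $r_t=\|x_t-y\|$. By \eqref{eq:mono} and Gr\"onwall's inequality, $\Phi_t$ is $e^{\omega t}$-Lipschitz. Applying this to two nearby points of one trajectory gives
\begin{equation}\label{eq:speed}
\|g(x_t)\|\le e^{\omega(t-s)}\|g(x_s)\|\qquad(s\le t).
\end{equation}
Moreover $\frac d{dt}F(x_t)=-\|g(x_t)\|^2$, and \eqref{eq:weak} gives
\begin{equation}\label{eq:evi}
\tfrac12\tfrac d{dt}r_t^2\le F(y)-F(x_t)+\tfrac\omega2r_t^2.
\end{equation}

Multiply \eqref{eq:evi} by $e^{-\omega t}$ and integrate over $[0,\tau/2]$. Since $F(x_t)$ is nonincreasing, we get $F(x_{\tau/2})-F(y)\le e^\omega r_0^2/\tau$. By \eqref{eq:speed}, $F(x_{\tau/2})-F(x_\tau)\ge\frac\tau2e^{-\omega}\|g(x_\tau)\|^2$. These two bounds prove \eqref{eq:flow1}.

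For \eqref{eq:flow2}, put $B=\tau^2\|g(y)\|^2+r_0^2$. For $t\le\tau$,
\[
r_t\le\|\Phi_tx-\Phi_ty\|+\|\Phi_ty-y\|\le e^{\omega\tau}(r_0+\tau\|g(y)\|),
\]
so $r_t^2\le2e^{2\omega\tau}B$. Using \eqref{eq:speed}, then \eqref{eq:evi} and \eqref{eq:weak}, we obtain
\begin{align*}
\tfrac{\tau^2}2e^{-2\omega\tau}\|g(x_\tau)\|^2
&\le\int_0^\tau t\|g(x_t)\|^2dt
=\int_0^\tau\bigl(F(x_t)-F(y)\bigr)dt+\tau\bigl(F(y)-F(x_\tau)\bigr)\\
&\le\tfrac12r_0^2-\tfrac12r_\tau^2+\tau\|g(y)\|r_\tau+\omega\tau\max_{t\le\tau}r_t^2\\
&\le\tfrac B2\bigl(1+4\omega\tau e^{2\omega\tau}\bigr)\le\tfrac B2e^{6\omega\tau}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:track}
Suppose that a stage $(\tau,N)$ with $\tau\le1$ starts at $x\in\M$ and ends at $X$. Then $\E\|X-\Phi_\tau x\|^2\le C\tau^2/N$.
\end{lemma}
\begin{proof}
Number the iterates of the stage $x^0=x,\dots,x^N=X$. Let $\gamma=\tau/N$, $x_t=\Phi_tx$ and $d_k=x^k-x_{k\gamma}$. The projected stochastic gradient in \eqref{eq:iter} has conditional mean $g(x^k)$ and second moment at most $G^2+\sigma^2$. Hence \eqref{eq:retr} gives $\E_k\|d_{k+1}-d_k\|^2\le C\gamma^2$ and
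\[
\E_k(d_{k+1}-d_k)=-\int_{k\gamma}^{(k+1)\gamma}\bigl(g(x^k)-g(x_t)\bigr)dt+e_k,\qquad\|e_k\|\le C\gamma^2.
\]
For $t$ in the interval of integration, $\|d_k-(x^k-x_t)\|\le G\gamma$. Thus \eqref{eq:mono} yields
\[
-\ip{d_k}{g(x^k)-g(x_t)}\le\omega\|x^k-x_t\|^2+2G^2\gamma\le2\omega\|d_k\|^2+C\gamma.
\]
Also $2\ip{d_k}{e_k}\le C\gamma^2(1+\|d_k\|^2)$. Therefore $\E_k\|d_{k+1}\|^2\le(1+C\gamma)\|d_k\|^2+C\gamma^2$. Since $d_0=0$ and $N\gamma\le1$, it follows that $\E\|d_N\|^2\le CN\gamma^2$.
\end{proof}

\subsection{Iteration complexity}
\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $0<\delta\le\eps\le1/2$. There is $C_1$, depending only on the constants of the assumption, such that each option of Algorithm~\ref{alg} satisfies
\[
\E\|g(x^{\rm out})\|^2\le C_1/Q.
\]
With $Q=\lceil40C_1\eps^{-2}\rceil$, the output is generalized $(\delta,\eps)$-stationary with probability at least $0.9$. The numbers of iterations of Options I, II and III are then, respectively,
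\[
O(\eps^{-4}\delta^{-1}),\qquad O\bigl(\eps^{-4}\log^2(1/\delta)\bigr),\qquad O\bigl(\eps^{-4}+\eps^{-2}\log^2(1/\delta)\bigr).
\]
\end{theorem}
\begin{proof}
For Option I we argue as in \cite{PWHD}. Since $\nabla F$ is $L$-Lipschitz, \eqref{eq:retr} gives
\[
F(\Ret_x(v))\le F(x)+\ip{g(x)}v+(\beta G+\alpha^2L/2)\|v\|^2.
\]
With $\gamma=\mu/Q$, it follows that $\E_kF(x^{k+1})\le F(x^k)-\gamma\|g(x^k)\|^2+C\gamma^2/\mu$. Summing over $k$ yields $\E\|g(x^R)\|^2\le C/(K\gamma)+C\gamma/\mu\le C/Q$.

For the other options, consider any fixed sequence of stages $(\tau_j,N_j)$ with $\tau_j\le1$ and $\tau_{j+1}\ge\tau_j/2$. Let $X_j$ be the starting point of stage $j$, and set $Y_j=\Phi_{\tau_j}X_j$ and $Y_0=X_1=x^1$. By Lemma~\ref{lem:track},
\begin{equation}\label{eq:XY}
\E\|X_{j+1}-Y_j\|^2\le C\tau_j^2/N_j.
\end{equation}
Apply Lemma~\ref{lem:flow} with $x=X_{j+1}$, $y=Y_j$ and $\tau=\tau_{j+1}$. Summing \eqref{eq:flow1} over $j\ge0$ gives
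\begin{equation}\label{eq:energy}
\sum_{j\ge1}\tau_j\,\E\|g(Y_j)\|^2\le C\Bigl(1+\sum_{j\ge1}\tau_j/N_j\Bigr),
\end{equation}
while \eqref{eq:flow2} gives, for $j\ge1$,
\begin{equation}\label{eq:rec}
\E\|g(Y_{j+1})\|^2\le e^{8\omega\tau_{j+1}}\bigl(\E\|g(Y_j)\|^2+C/N_j\bigr).
\end{equation}

For Option II, apply \eqref{eq:energy} to the whole run. For Option III, apply it to a run of $Q$ warm stages, whose first $R$ stages are those of the algorithm. In both cases $\sum_j\tau_j/N_j\le2$. If $j(R)$ denotes the index of the $R$th warm stage, we conclude that $\E\|g(Y_{j(R)})\|^2\le C/Q$.

Now condition on $R$ and write $j=j(R)$. Stages $j+1,\dots,j+m$ form a cooling, and $x^{\rm out}=X_{j+m+1}$. The durations of these stages sum to less than one, so \eqref{eq:rec} yields
\[
\E\|g(Y_{j+m})\|^2\le e^{8\omega}\Bigl(\E\|g(Y_j)\|^2+\frac CQ+(m-1)\frac C{mQ}\Bigr).
\]
Finally, $L2^{-m}\le L\mu\le C$, so \eqref{eq:XY} gives $\E\|g(x^{\rm out})-g(Y_{j+m})\|^2\le C/Q$. Averaging over $R$ proves $\E\|g(x^{\rm out})\|^2\le C_1/Q$.

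The probability bound follows from Markov's inequality and Lemma~\ref{lem:cert}. The three options use $\lceil Q^2/\mu\rceil$, $(1+m^2)Q^2$ and at most $Q^2+m^2Q$ iterations.
\end{proof}

\begin{remark}
In \eqref{eq:rec} the errors of the $m$ stages add in squares. If they added linearly, a cooling would need $m^3Q$ iterations. The next section shows that the power $m^2$ cannot be reduced.
\end{remark}

\section{Lower bounds on the unit sphere}

Throughout this section $0<\delta\le\eps\le10^{-5}$. A \emph{unit instance} is one in which $\M$ is a unit sphere, $\Ret_x(v)=(x+v)/\|x+v\|$, $\A=I$, $h$ is convex, and Assumption~\ref{ass} holds with all constants equal to one. Conditions \eqref{eq:retr} and \eqref{eq:curv} are then automatic. Since $h$ is convex, every $\mu_k>0$ is admissible.

We say that a run \emph{fails up to $K$} if none of the points
\[
\prox_{\mu h}(x^k),\qquad 1\le k\le K,\quad\mu\ge0,
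\]
is generalized $(\delta,\eps)$-stationary. Here $\prox_{0h}$ is the identity, so both $x^k$ and $\hat x^k$ are included.

On a unit instance, stationarity of $z$ provides $\zeta\in\nabla f(z)+\partial h(z)$ and $x'\in\M$ with $\|x'-z\|\le\delta$ and $\|\zeta-\nu x'\|\le\eps$, where $\nu=\ip\zeta{x'}$. In all our examples $\|\zeta\|\le1$, and hence
\begin{equation}\label{eq:kkt}
\|\zeta-\nu z\|\le2\eps,\qquad|\nu|\le\|\zeta\|.
\end{equation}

\subsection{The hard instance}
The instance combines two obstacles. A weighted $\ell_1$ penalty keeps a trace of each recent sample in the subgradient, so the method can succeed only after its steps have been small for a long time. A family of unstable coordinates, timed through the initial point, then spoils the first $c\eps^{-2}$ such opportunities.

Fix integers $K,N\ge1$ and $1\le J\le J_0:=\lfloor(3000\eps)^{-2}\rfloor$. Put
\[
\eta=\frac1{100},\qquad\bar\mu=100\delta,\qquad\lambda=\frac{1600\eps}{\sqrt N},\qquad d=100K^2.
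\]
Choose an integer $\bar l\ge0$ with $\lambda2^{\bar l}\ge1/\bar\mu$. For $0\le l\le\bar l$ define
\begin{equation}\label{eq:levels}
r_l=\lambda2^l,\qquad b_l=\eta\,2^{-(l+1)/2},\qquad a_l=\frac{b_lr_l}4,\qquad\text{so that}\quad a_l^2=\frac{\eta^2\lambda r_l}{32}.
\end{equation}
Write $x=(u,w,y)$, where $u\in\R$, $w\in\R^J$, and $y=(y_{i,l})$ is a matrix with rows $1\le i\le d$ and columns $0\le l\le\bar l$. Let $\M$ be the unit sphere of this space, and set
\[
h(x)=-\frac u4+H(y),\qquad H(y)=\max_{p\in\mathcal K}\ip py,\qquad
\mathcal K=\{p:\ \|p\|\le\eta,\ |p_{i,l}|\le a_l\text{ for all }i,l\}.
\]
Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(s)=\max\{-30\eps,\min\{s,30\eps\}\}$, and set
\[
f(x)=-\sum_{j=1}^J\psi(w_j),\qquad\tilde\nabla f(x,\xi)=\nabla f(x)+(0,0,\xi).
\]
The matrix $\xi_k$ has a single nonzero row, equal to $\pm(b_0,\dots,b_{\bar l})$. Its sign and its row index $I_k$ are uniform and independent. The initial point is $x^1=(\sqrt{1-\|w^1\|^2},w^1,0)$, where $w^1\in[0,4\eps]^J$ will be chosen later.

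We have $\|\nabla f\|\le30\eps\sqrt J\le\eta$ and $\|\xi\|\le\eta$, and $h$ is convex and $(\frac14+\eta)$-Lipschitz. So this is a unit instance with bounded additive noise. The event $\mathcal E$ that $I_1,\dots,I_K$ are distinct has probability at least $1-K^2/d=0.99$.

For $\mu>0$,
\begin{equation}\label{eq:prox}
\prox_{\mu h}(x)=(u+\mu/4,\ w,\ y-\mu p),
\end{equation}
where $p$ is the projection of $y/\mu$ onto $\mathcal K$. By symmetry, $p_{i,l}=0$ whenever $y_{i,l}=0$. Formula \eqref{eq:prox} also holds for $\mu=0$ with $p=0$. Let $p^k$ be the projection used at step $k$, and put $v_k=(-\frac14,-\psi'(w^k),p^k+\xi_k)$, with $\psi'$ applied entrywise. Then $\|v_k\|\le\frac14+3\eta\le\frac13$, and \eqref{eq:iter} reads
\begin{equation}\label{eq:sphere}
x^{k+1}=\chi_k\bigl[(1+\gamma_k\ip{v_k}{x^k})x^k-\gamma_kv_k\bigr],\qquad\frac1{1+\gamma_k/3}\le\chi_k\le1,
\end{equation}
where $\chi_k$ is the normalizing factor. Write $T_k=\gamma_1+\dots+\gamma_{k-1}$ and $\hat\gamma_k=\min\{\gamma_k,1\}$.

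The next two lemmas hold along each sample path, however the positive numbers $\gamma_k$ and $\mu_k$ are chosen.

\begin{lemma}\label{lem:path}
The iterates have the following properties.
\begin{itemize}
\item[(a)] $u^k\ge-1/2$ for all $k$.
\item[(b)] If $0\le w^k_j\le30\eps$, then $w_j^k\le w_j^{k+1}\le e^{2\gamma_k}w_j^k$. Consequently, if $w^i_j=4\eps$, $k\ge i$ and $T_k\le T_i+1$, then $4\eps\le w_j^k\le30\eps$.
\item[(c)] On $\mathcal E$, if $i<k\le K$ and $s:=T_k-T_{i+1}\le1$, then $|y^k_{I_i,l}|>\hat\gamma_ib_l/4-sa_l$ for all $l$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that $u=u^k\ge-1/2$, and let $\theta=\sqrt{1-u^2}$. Since $|\ip{v_k}{x^k}+u/4|\le3\eta\theta$, equation \eqref{eq:sphere} gives
\[
u^{k+1}\ge\chi_k\bigl[u+\gamma_k(\theta^2/4-3\eta\theta)\bigr].
\]
If $\theta\ge12\eta$, then $u^{k+1}\ge\chi_ku\ge-1/2$. Otherwise $\theta<0.12$ and $u>0.99$. In that case $0<\chi_k=\ip{x^{k+1}}{x^k}\le u^{k+1}u+\theta$, which again gives $u^{k+1}\ge-1/2$.

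(b) In the stated range, $w_j^{k+1}=\chi_k(1+\gamma_k\ip{v_k}{x^k}+\gamma_k)w_j^k$. The factor lies between $(1+2\gamma_k/3)/(1+\gamma_k/3)\ge1$ and $1+4\gamma_k/3\le e^{2\gamma_k}$. The consequence follows by induction, because $4e^2<30$.

(c) On $\mathcal E$, row $I_i$ of $y$ is zero until step $i$. Hence
\[
|y^{i+1}_{I_i,l}|=\chi_i\gamma_ib_l\ge\tfrac34\hat\gamma_ib_l.
\]
For $i<j<k$ the row receives no noise, and $\gamma_j\le1$. Since $(1-\gamma/3)/(1+\gamma/3)\ge e^{-\gamma}$ on $[0,1]$, equation \eqref{eq:sphere} gives $|y^{j+1}_{I_i,l}|\ge e^{-\gamma_j}|y^j_{I_i,l}|-\gamma_ja_l$. Iterate this inequality and use $3/(4e)>1/4$.
\end{proof}

Let $S_k=T_k-T_{\max\{1,k-N\}}$ be the sum of the last $N$ stepsizes before $x^k$, or of all of them if $k\le N$. We call the index $k$ \emph{cold} if
\begin{equation}\label{eq:cold}
\log\Bigl(1+\frac{\min\{1,S_k\}}{100\delta}\Bigr)\le3200\,\eps\sqrt N.
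\end{equation}

\begin{lemma}\label{lem:cold}
Suppose that $\mathcal E$ occurs and that $z=\prox_{\mu h}(x^k)$ is generalized $(\delta,\eps)$-stationary for some $k\le K$ and $\mu\ge0$. Then no coordinate of $w^k$ lies in $[4\eps,30\eps]$, we have $\mu\le\bar\mu$, and $k$ is cold.
\end{lemma}
\begin{proof}
Write $x^k=(u,w,y)$ and $z=(z_u,w,z_y)$ as in \eqref{eq:prox}. The vector in \eqref{eq:kkt} is $\zeta=(-\frac14,-\psi'(w),p')$ with $p'\in\partial H(z_y)$, so $|\nu|\le1/3$. If $w_j\in[4\eps,30\eps]$, then the corresponding coordinate of $\zeta-\nu z$ has absolute value $(1+\nu)w_j>2\eps$. This contradicts \eqref{eq:kkt} and proves the first claim.

\emph{The multiplier and the smoothing parameter.} Let $e_0=(1,0,0)$. We have $\|\nu x'+e_0/4\|\le2\eta+\eps\le3\eta$. Hence $\bigl||\nu|-\frac14\bigr|\le3\eta$ and $\|\operatorname{sign}(\nu)x'+e_0\|\le24\eta=0.24$. By Lemma~\ref{lem:path}(a), the first coordinate of $x'$ is at least $z_u-\delta\ge-0.51$. It follows that $\nu<0$ and $z_u\ge3/4$. Therefore
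\[
3\delta\ge\|z\|^2-\|x^k\|^2=\mu\Bigl[\frac{z_u+u}4-\ip p{z_y+y}\Bigr]\ge\mu\Bigl(\frac1{16}-3\eta\Bigr),
\]
which gives $\mu\le100\delta=\bar\mu$.

\emph{The subgradient.} Since $\nu<0$ and $\ip{p'}{z_y}=H(z_y)\ge0$, inequality \eqref{eq:kkt} yields
\[
\|p'\|\le\|p'-\nu z_y\|\le2\eps<\eta.
\]
Thus $p'$ maximizes $\ip\cdot{z_y}$ over $\mathcal K$ and the ball constraint is inactive. So $p'$ is also a maximizer over the box alone. In particular, $|p'_{i,l}|=a_l$ at every nonzero entry of $z_y$.

\emph{The traces of recent samples.} The index $1$ is cold, so assume $k\ge2$. Put $s_i=T_k-T_{i+1}$. Let $i_0$ be the smallest $i\ge\max\{1,k-N\}$ with $s_i\le1$, and for $i_0\le i<k$ put
\[
q_i=\frac{\hat\gamma_i}{s_i+\bar\mu}\le\frac1{\bar\mu}.
\]
If $q_i\ge\lambda$, there is a column $l$ with $q_i/2<r_l\le q_i$. By Lemma~\ref{lem:path}(c) and \eqref{eq:prox}, the entry $(I_i,l)$ of $z_y$ has absolute value greater than
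\[
\frac{\hat\gamma_ib_l}4-(s_i+\bar\mu)a_l=\frac{b_l}4\bigl(\hat\gamma_i-(s_i+\bar\mu)r_l\bigr)\ge0.
\]
This entry is therefore nonzero, and by \eqref{eq:levels} it contributes $a_l^2\ge\eta^2\lambda q_i/64$ to $\|p'\|^2$. The rows $I_i$ are distinct, and there are at most $N$ indices $i$. Hence
\[
4\eps^2\ge\|p'\|^2\ge\frac{\eta^2\lambda}{64}\Bigl(\sum_{i=i_0}^{k-1}q_i-N\lambda\Bigr).
\]
By the choice of $\lambda$, this says that $\sum_iq_i\le3200\eps\sqrt N$.

For $i>i_0$ we have $s_i+\gamma_i=s_{i-1}\le1$, so $\hat\gamma_i=\gamma_i$. Since $s_{k-1}=0$, the following sum telescopes:
\[
\sum_{i=i_0}^{k-1}q_i\ge\sum_{i=i_0}^{k-1}\log(1+q_i)=\log\Bigl(1+\frac{s_{i_0}+\hat\gamma_{i_0}}{\bar\mu}\Bigr).
\]
By the definition of $i_0$, the number $s_{i_0}+\gamma_{i_0}$ either equals $S_k$ or exceeds one. Thus $s_{i_0}+\hat\gamma_{i_0}\ge\min\{1,S_k\}$, and \eqref{eq:cold} follows.
\end{proof}

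\subsection{Prescribed schedules}
For a prescribed schedule and a given $N$, the cold indices are known before the instance is chosen. We define \emph{anchors} as follows. Let $k_1=1$, and let $k_{j+1}$ be the first cold index $k\le K$ with $T_k>T_{k_j}+1$, as long as one exists. Every cold index $k\le K$ then satisfies $k_j\le k$ and $T_k\le T_{k_j}+1$ for some $j$.

\begin{lemma}\label{lem:timer}
Suppose that a prescribed schedule has $J\le J_0$ anchors. Then $w^1\in[0,4\eps]^J$ can be chosen so that, on $\mathcal E$, the run fails up to $K$.
\end{lemma}
\begin{proof}
The functions $f$ and $h$ and the point $x^1$ are invariant under permutations and sign changes of the rows of $y$. Any two sample sequences in $\mathcal E$ are related by such a transformation. Hence $w^1,\dots,w^K$ are the same for all sample sequences in $\mathcal E$, and they depend continuously on $w^1$. Define
\[
\Psi_j(w^1)=\max_{k\le k_j}w_j^k-4\eps,\qquad j=1,\dots,J.
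\]
On the face $w_j^1=0$ of the cube, the coordinate $w_j$ stays zero, so $\Psi_j<0$. On the opposite face, $\Psi_j\ge0$. The Poincar\'e--Miranda theorem \cite{Ku} states that continuous functions with these signs on opposite faces have a common zero. Let $w^1$ be such a zero.

By Lemma~\ref{lem:path}(b) and induction, $w_j^k$ is nonnegative and nondecreasing for $k\le k_j$. So $w_j^{k_j}=4\eps$. By the same lemma, at every cold index $k\le K$ some coordinate of $w^k$ lies in $[4\eps,30\eps]$. Lemma~\ref{lem:cold} now excludes all $k\le K$ and $\mu\ge0$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le\eps\le10^{-5}$, and let a prescribed schedule and an integer $K\ge1$ satisfy one of the following conditions:
\begin{itemize}
\item[(i)] $K\le c\,\eps^{-4}\log^2(1/\delta)$;
\item[(ii)] $K\le c\,\eps^{-4}\delta^{-1}$, and $\{1,\dots,K\}$ splits into at most $1+c\eps^{-2}$ intervals on each of which $\gamma_k$ is monotone.
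\end{itemize}
Then there is a unit instance with bounded additive noise on which, with probability at least $0.99$, the run fails up to $K$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:timer}, it suffices to choose $N$ so that the number $J$ of anchors is at most $J_0$. Note that $J_0\ge1000$ and $J_0\asymp\eps^{-2}$.

(i) Let $\Lambda=\log(1+1/(100\delta))\ge\frac12\log(1/\delta)$, and take $N=\lfloor(\Lambda/(6400\eps))^2\rfloor\ge1$. The right side of \eqref{eq:cold} is at most $\Lambda/2$, so every cold index has $S_k<1$. Since $T_{k_{j+1}}-T_{k_j}>1$, this forces $k_{j+1}-k_j>N$. Hence $J\le1+K/N$, which is at most $J_0$ when $c$ is small.

(ii) Take $N=\lfloor(3200\eps)^{-2}\rfloor\ge1$. By \eqref{eq:cold}, every cold index satisfies
\begin{equation}\label{eq:172}
S_k\le100(e-1)\delta\le172\delta<1.
\end{equation}
As before, $k_{j+1}-k_j>N$. Suppose that $k_{j-1}$, $k_j$ and $k_{j+1}$ lie in the same interval of monotonicity, and consider the mean of $\gamma_k$ over $k_j\le k<k_{j+1}$. If the stepsizes are nonincreasing on the interval, this mean is at most $S_{k_j}/N$. If they are nondecreasing, it is at most $S_{k_{j+1}}/N$. In both cases it is at most $172\delta/N$. These stepsizes sum to more than one, so
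\[
k_{j+1}-k_j>\frac N{172\delta}.
\]
This applies to every anchor except the first and the last in each interval. Therefore
\[
J\le2(1+c\eps^{-2})+\frac{172\delta K}N,
\]
which is at most $J_0$ when $c$ is small.
\end{proof}

The stepsizes used for Algorithms 3 and 4 of \cite{PWHD} are prescribed and decreasing. Part (ii) with $\delta=\eps$ thus shows that the exponent $5$ is sharp for both algorithms.

Algorithm 3 of \cite{PWHD} also draws its output index with weights $2\gamma_k-\ell_k\gamma_k^2$, where $\ell_k$ is a smoothness constant that is at least $1/\mu_k$ on unit instances. When $\gamma_k\le1/\ell_k$, this output rule alone forces the same complexity, whether or not the stepsizes are monotone.

\begin{corollary}\label{cor:weights}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le\eps\le10^{-5}$ and $K\le c\eps^{-4}\delta^{-1}$, and let a prescribed schedule satisfy $\gamma_k\le\mu_k$. Draw $R\in\{1,\dots,K\}$ independently of the samples, with probabilities proportional to fixed weights in $[\gamma_k,2\gamma_k]$. Then, on some unit instance, $\hat x^R$ is generalized $(\delta,\eps)$-stationary with probability at most $0.02$.
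\end{corollary}
\begin{proof}
Take $N$ as in part (ii) above. If $T_{K+1}\le J_0-1$, there are at most $J_0$ anchors and Lemma~\ref{lem:timer} applies. Otherwise, use the instance with $J=1$ and $w^1=0$. By Lemma~\ref{lem:cold}, on $\mathcal E$ the point $\hat x^k$ can be stationary only if $k$ is cold and $\gamma_k\le\mu_k\le100\delta$. Among any $N$ consecutive indices, those with these two properties have total stepsize at most $272\delta$; to see this, apply \eqref{eq:172} to the last of them. So $R$ is such an index with probability at most $544\delta(1+K/N)/(J_0-1)$, which is at most $0.01$ when $c$ is small.
\end{proof}

\subsection{Random and adaptive schedules}
We use the following function from \cite{CDHS}, in the form given in \cite[Lemma 2]{ACD}. For $w\in\R^D$, let $\iota(w)$ be the largest index of a nonzero coordinate, with $\iota(0)=0$. For every $D\ge1$ there is a differentiable $F_D:\R^D\to\R$ such that:
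\begin{itemize}
\item $\nabla F_D$ is $152$-Lipschitz and $\|\nabla F_D\|_\infty\le23$;
\item $\iota(\nabla F_D(w))\le\iota(w)+1$ for all $w$;
\item if $w_D=0$, then $|w_j|\le1$ and $|\partial_jF_D(w)|>1$ for some $j$.
\end{itemize}

\begin{theorem}\label{thm:adaptive}
There is an absolute constant $c>0$ with the following property. For $0<\delta\le\eps\le10^{-5}$ there is a unit instance on which, with probability at least $0.99$, the run fails up to
\[
K=\bigl\lfloor c\bigl(\eps^{-4}+\eps^{-2}\log^2(1/\delta)\bigr)\bigr\rfloor.
\]
This holds for every rule for choosing $\gamma_k,\mu_k>0$, including random rules and rules that depend on the samples.
\end{theorem}
\begin{proof}
It suffices to treat the two terms separately and to use the instance for the larger one.

For the second term, take $N$ as in the proof of Theorem~\ref{thm:lower}(i), and use the hard instance with $K=N$, $J=1$ and $w^1=4\eps$. A cold index $k\le N$ has $T_k=S_k<1$, so $w^k\in[4\eps,30\eps]$ by Lemma~\ref{lem:path}(b). By Lemma~\ref{lem:cold}, on $\mathcal E$ the run fails up to $N\asymp\eps^{-2}\log^2(1/\delta)$.

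For the first term we follow \cite{ACD}. Let $\theta=608\eps$ and $D=\lfloor(46\theta)^{-2}\rfloor\ge1$. On the unit sphere of $\R\times\R^D$, take
\[
x^1=(1,0),\qquad h=0,\qquad f(u,w)=\frac{\theta^2}{152}F_D(w/\theta).
\]
Then $\nabla f$ is $1$-Lipschitz, $\|\nabla f\|_\infty\le92\eps$ and $\|\nabla f\|\le1/304$. The estimate $\tilde\nabla f$ is obtained from $\nabla f$ by multiplying the entry for $w_{\iota(w)+1}$, if there is one, by $\xi/\pi$. Here $\xi$ is a Bernoulli variable with mean $\pi=(92\eps)^2$. This estimate is unbiased and has variance at most one.

The next iterate is a linear combination of $x^k$ and $\tilde\nabla f(x^k,\xi_k)$, so $\iota(w^{k+1})\le\iota(w^k)+\xi_k$. By Markov's inequality, $w_D^k=0$ for all $k\le K$ with probability at least $1-K\pi/D$. This is at least $0.99$ for $K\le D/(100\pi)\asymp\eps^{-4}$. When $w^k_D=0$, there is $j$ with $|w_j^k|\le\theta$ and $|\partial_{w_j}f(x^k)|>4\eps$. For $|\nu|\le1/304$ we then have $|\partial_{w_j}f(x^k)-\nu w_j^k|>2\eps$. So \eqref{eq:kkt} fails at $z=x^k=\prox_{\mu h}(x^k)$.
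\end{proof}

\section{Conclusions}
Under Assumption~\ref{ass}, we have determined the dimension-free complexity of the Riemannian smoothing stochastic gradient iteration for three classes of schedules. The bound $O(\eps^{-5})$ of \cite{PWHD} is optimal for prescribed monotone stepsizes. The best prescribed schedule needs $\Theta(\eps^{-4}\log^2(1/\eps))$ iterations, and to achieve this its stepsizes must change direction $\Omega(\eps^{-2})$ times. A single cooling at a random time gives $\Theta(\eps^{-4})$.

The dimension of our hard instances grows with the accuracy, and the lower bounds concern the iterates of \eqref{eq:iter} and their proximal points. They do not address a fixed dimension, averaged iterates, or methods with momentum or minibatches.

\end{document}
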